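\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\Compile}{\mathsf{Compile}}

\title{How Close to a Permutation Must a Trapdoor Function Be\\ to Make Things Up?\\[4pt]
\large A Sharp Relativization Threshold for Classical Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

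\begin{document}
\maketitle

\begin{abstract}
Sweke, Seifert, Hangleiter and Eisert conjectured that learning to generate uniform labelled examples $(x,f(x))$ is as hard as learning $f$. Chen gave a counterexample from a one-way permutation, and asked whether one-way functions or trapdoor functions would suffice. We answer this for relativizing proofs and classical generators. Call the fraction of the range missed by an injective function its \emph{defect}. For any efficiently computable defect that is at least inverse polynomial and at most $1/2$, we construct an oracle relative to which one-way and trapdoor functions of that defect exist, secure against uniform quantum adversaries, and yet the conjecture holds for \emph{every} concept class. This includes quantum learners with quantum examples. Conversely, a trapdoor function whose defect has no inverse-polynomial lower bound always yields a counterexample. The threshold for trapdoor functions is therefore exact.
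\end{abstract}

\section{Introduction}
There are two natural ways to show that one has understood a source of labelled data. In Valiant's PAC model \cite{Val84}, the learner must label inputs chosen by someone else. In the generative model of Kearns et al.\ \cite{KMR94}, it must produce new data with the right distribution. When inputs are uniform, a predictor gives a generator: draw an input and label it. While comparing quantum and classical generative learning, Sweke et al.\ proposed that the converse holds too.

\begin{conjecture}[\cite{SSHE21}, Informal]\label{conj}
If the distributions of uniform labelled examples of a concept class can be efficiently generated, then the class can be efficiently PAC learned under the uniform distribution.
\end{conjecture}

Chen \cite{Che26} refuted the conjecture using black-box access to a one-way permutation $g$. A generator can choose $u$, present $g(u)$ as the input, and attach a hardcore bit of $u$ as the label. A predictor is handed $g(u)$ and would have to invert it. Surjectivity is what makes the generated input uniform. Chen asked whether one-way functions, or another primitive such as trapdoor functions, could replace the permutation.

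There is reason to hope so. A generator need only be approximately correct, it may be built from examples of an arbitrary concept, and it need not compute anything resembling a permutation. The known barriers to constructing one-way permutations therefore do not settle the matter. Moreover, an injection that covers all but a $\lambda^{-100}$ fraction of $\{0,1\}^\lambda$ already gives a generator of error $\lambda^{-100}$, and one might expect some amplification to do the rest. We ask:

\begin{framed}\itshape
\noindent How much of its range can an injective one-way or trapdoor function miss, and still separate generating from learning?
\end{framed}

\subsection{Our Results}
An injection from a set of $N_\lambda$ points into $\{0,1\}^\lambda$ has \emph{defect} $\alpha_\lambda=1-N_\lambda/2^\lambda$. The defect is \emph{noticeable} if $\alpha_\lambda\ge\lambda^{-c}$ for some constant $c\ge 1$ and all large $\lambda$. Throughout, generators are classical circuits, as in the definition in \cite{Che26}, and security is against uniform polynomial-time quantum algorithms.

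\begin{theorem}[Informal, see Theorems \ref{thm:positive} and \ref{thm:barrier}]\label{thm:main}
Fix an efficiently computable defect $\alpha_\lambda\le 1/2$.
\begin{enumerate}
\item If it is noticeable, there is an oracle relative to which injective one-way functions and trapdoor functions of this defect exist, and Conjecture \ref{conj} holds for every concept class.
\item If it is not noticeable, then relative to every oracle, including the empty one, every trapdoor function of this defect yields a counterexample to Conjecture \ref{conj}.
\end{enumerate}
\end{theorem}

Thus no relativizing proof obtains a counterexample from one-way functions or trapdoor functions, even from those of defect $\lambda^{-100}$. The first item is the main contribution. It follows from a compiler that extracts a predictor from the code of a generator.

\begin{theorem}[Informal, see Theorem \ref{thm:compiler}]
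Relative to our oracle with defect at least $\lambda^{-c}$, there is a classical polynomial-time algorithm with the following property. Given any classical generator of sufficiently large size $S$ that is $\epsilon$-close to the uniform labelled examples of a function on $n$ bits, it outputs a predictor for that function with expected error $O\big(n(n+\log S)^c(\epsilon+1/S)\big)$.
\end{theorem}

For polynomial $S$ and defect $\Theta(\lambda^{-c})$, this loss is optimal up to a factor $O(n)$ (Remark \ref{rem:tight}). The compiler also has a purely cryptographic consequence: near-surjectivity cannot be amplified by a relativizing classical construction. Relative to the same oracle, no injection into $\{0,1\}^n$ of defect at most $n^{-c-2}$ that is computed by public polynomial-size classical circuits is one-way (Corollary \ref{cor:amplify}).

\paragraph{A comment on the scope.}
The compiler does not care where its input came from. The concept class may depend arbitrarily on the oracle and need not be efficiently evaluable. The algorithm that found the generator may have used quantum examples and superposition queries. We do need the generator itself to be classical, and we make no claim about generators that query the oracle in superposition. The first item of Theorem \ref{thm:main} limits relativizing proofs; it is not evidence that the conjecture holds without an oracle.

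\subsection{Our Techniques}
Our oracle consists of random injections with trapdoors, together with a $\mathbf{PSPACE}$-complete language. Given $x$, the predictor considers a random run of the generator conditioned on producing $x$, and repeatedly asks any query that this run is likely to have asked. It then outputs the most likely label. To analyze it, we draw two independent runs consistent with what it knows. If they touch disjoint unexplored parts of the oracle, we can plant both in one oracle, in either order. Since $x$ is nearly uniform, planting a run barely changes the distribution of the oracle. Since the label is nearly determined by $x$ and the oracle, the two labels must usually agree.

The main difficulty is that two runs may ask different queries and receive the same \emph{answer}. The predictor cannot remove such overlaps, because it cannot invert. For a permutation they are exactly what makes Chen's counterexample work. With a positive defect they leave a statistical trace: a likely answer is less likely than usual to lie outside the image. If the candidate answers have probabilities $\theta_p$, this makes $x$ carry about $\alpha\sum_p\theta_p^2$ nats of information about the oracle. An input that is $\epsilon$-close to uniform carries only $O(n\epsilon)$ nats. So these overlaps have probability $O(n\epsilon/\alpha)$. There is no factor for the number of queries, which matters because that number grows as $\epsilon$ shrinks. Separate arguments handle trapdoor queries, which could erase the trace, and very long queries, where the defect is smaller than $\epsilon$.

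Finally, a learned generator depends on the oracle. We deal with this by running it many times to expose the entries it uses often, and then applying concentration for random permutations. The resulting failure probability is small enough for a union bound over all generators.

\subsection{Related Work}
\paragraph{Generating and learning.}
Conjecture \ref{conj} is from \cite{SSHE21}, and the question we answer is from the conclusion of \cite{Che26}. Xiao \cite{Xia10} showed that hardness of PAC learning under samplable distributions implies hardness of the general problem of learning a generator, whereas the conjecture fixes the class. Our counterexample combines the idea of \cite{Che26} with the trapdoor-based hardness of Kearns and Valiant \cite{KV94}, the predicate of \cite{GL89}, and the familiar device of storing a secret on a rarely sampled part of the domain.

\paragraph{Barriers to one-way permutations.}
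Rudich \cite{Rud88} and Kahn, Saks and Smyth \cite{KSS00} ruled out black-box constructions of one-way permutations from one-way functions. Chang, Hsiao and Lu \cite{CHL02} extended this to trapdoor functions. The closest result to ours is by Matsuda and Matsuura \cite{MM11}, who rule out fully black-box constructions from injective one-way functions that stretch by one bit, that is, from defect $1/2$. We start from every inverse-polynomial defect and rule out a much weaker goal. Stronger primitives can give permutations: Shmueli and Zhandry \cite{SZ25} obtain full-domain trapdoor permutations using obfuscation.

\paragraph{Origins of the methods.}
Learning likely queries is the method of Impagliazzo and Rudich \cite{IR89} and Barak and Mahmoody \cite{BM09}. For an oracle with independent entries and a generator fixed in advance, the conclusion of our planting argument is close to the decision-tree bounds of Smyth \cite{Smy02} and of Harsha, Jain and Radhakrishnan \cite{HJR16}. Overlapping answers are not an obstacle in that setting. Fixing a few entries to neutralize oracle-dependent advice follows the idea of presampling \cite{Unr07}. We need a concentration argument in addition, because closeness in total variation distance is not a property that a few queries can test.

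\subsection{Outline}
Section \ref{sec:prelim} gives definitions and tools. Section \ref{sec:positive} constructs the counterexample, and Section \ref{sec:barrier} proves the matching barrier. Section \ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
We write $[M]=\{0,\dots,M-1\}$ and identify $[2^\lambda]$ with $\{0,1\}^\lambda$. Sums and inner products of bit strings are modulo $2$. Relative entropy is measured in nats.

\subsection{PAC Learning and Generating}
A concept class contains, for each $n$, a possibly empty set of functions from $\{0,1\}^n$ to $\{0,1\}^{m}$, where $m=m(n)\le\poly(n)$. Let $D_f$ be the law of $(x,f(x))$ for uniform $x$. We consider three \emph{models}: classical algorithms with samples from $D_f$, quantum algorithms with such samples, and quantum algorithms with copies of $2^{-n/2}\sum_x|x,f(x)\rangle$.

\begin{definition}[Learnable and Generatable]
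A class is \emph{learnable} in a model if some algorithm in that model, for every concept $f$ and all $\epsilon,\delta\in(0,1)$, runs in time $\poly(n,1/\epsilon,\log(1/\delta))$ and with probability at least $1-\delta$ outputs a circuit $h$ with $\Pr_x[h(x)\ne f(x)]\le\epsilon$. The class is \emph{generatable} if such an algorithm instead outputs a classical randomized circuit $G$ whose output law is within total variation distance $\epsilon$ of $D_f$.
\end{definition}

A quantum learner may output a quantum circuit $h$, in which case the error includes its measurements. Relative to an oracle, the algorithms and the circuits they output may query the oracle. The circuits receive no examples. Conjecture \ref{conj} says that, in each model with classical samples, generatable classes are learnable.

\subsection{Trapdoor Functions}
A \emph{profile} is a sequence of integers $2^{\lambda-1}\le N_\lambda\le2^\lambda$ computable in time $\poly(\lambda)$. Its defect is $\alpha_\lambda=1-N_\lambda/2^\lambda$. When $\lambda$ is understood we write $N=N_\lambda$ and $M=2^\lambda$.

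\begin{definition}[Trapdoor Function]
A trapdoor function with profile $(N_\lambda)$ has a classical polynomial-time algorithm that samples a public key $k$ and a trapdoor $s$. The key specifies an injection $g_k\colon[N]\to[M]$, which can be evaluated given $k$, and inverted on its image given $s$, in deterministic polynomial time. For uniform $u\in[N]$, every uniform polynomial-time quantum algorithm recovers $u$ from $(k,g_k(u))$ with negligible probability. An injective one-way function with this profile is defined in the same way, without $k$, $s$ or the inversion algorithm.
\end{definition}

Relative to an oracle, the adversary may query in superposition.

\subsection{Probabilistic Tools}
\begin{lemma}\label{lem:info}
Let $P,Q$ be distributions on a finite set, with $Q$ of full support.
\begin{enumerate}
\item If $Q$ is uniform on $\{0,1\}^n$ with $n\ge1$, then $\KL(P\|Q)\le 2n\,\TV(P,Q)$.
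\item For any function $Z$ of the sample, $\E_P\,\TV(P_{|Z},Q_{|Z})\le2\,\TV(P,Q)$ and $\E_P\,\KL(P_{|Z}\|Q_{|Z})\le\KL(P\|Q)$.
\item For any real function $F$, $\KL(P\|Q)\ge\E_PF-\ln\E_Qe^F$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, put $v=2^{-n}$. A mass $p\le v$ contributes at most $0$ to the relative entropy. A mass $p>v$ contributes $v\ln(p/v)+(p-v)\ln(p/v)\le(p-v)(1+n\ln2)$. For the second, apply the triangle inequality to $P$, $Q$ and the law that draws $Z$ from $P$ and the sample from $Q_{|Z}$; the bound on relative entropy is the chain rule. The third is the Donsker--Varadhan inequality.
\end{proof}

\begin{lemma}[Negative Association, \cite{JP83}]\label{lem:na}
If $(Y_p)$ is the indicator vector of a uniformly random subset of a given size, and all $\theta_p\ge0$, then $\E\prod_pe^{-\theta_pY_p}\le\prod_p\E e^{-\theta_pY_p}$.
\end{lemma}

\begin{theorem}[Talagrand \cite{Tal95} for one permutation; McDiarmid \cite{McD02}]\label{thm:talagrand}
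Let $\pi$ consist of independent uniformly random permutations of finitely many disjoint finite sets. For a nonempty set $A$ of outcomes, let
\[
d(\pi,A)=\sup_{w\ge0,\ \|w\|_2\le1}\ \min_{\pi'\in A}\ \sum_{p:\,\pi(p)\ne\pi'(p)}w_p .
\]
Then $\Pr[\pi\in A]\cdot\Pr[d(\pi,A)\ge r]\le e^{-r^2/16}$ for all $r\ge0$.
\end{theorem}

\section{A Counterexample When the Defect Is Not Noticeable}\label{sec:positive}
A generator that knows only the public key has error about $\alpha_\lambda$. To reach smaller errors, we let the concept reveal its trapdoor on a set of weight $\alpha_\lambda/2$.

\begin{theorem}\label{thm:positive}
Suppose there is a trapdoor function whose defect is not noticeable. Then there is a class of Boolean functions with polynomial-size circuits that is generatable by a classical algorithm, but not learnable by a quantum algorithm with classical samples. This holds relative to every oracle.
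\end{theorem}
\begin{proof}
Pad keys, trapdoors and preimages to a common length $\ell=\ell(\lambda)\ge\lambda$, an increasing polynomial. For each key pair, define a concept on $(a,y,r)\in\{0,1\}\times[M]\times\{0,1\}^\ell$ by
\[
f_{k,s}(a,y,r)=\begin{cases}
\langle k,r\rangle & \text{if } a=0,\ y<N,\\
\langle s,r\rangle & \text{if } a=0,\ y\ge N,\\
\langle u,r\rangle & \text{if } a=1,\ y=g_k(u),\\
0&\text{if } a=1 \text{ and $y$ is outside the image of } g_k.
\end{cases}
\]
It can be evaluated efficiently from $(k,s)$.

Let $G_k$ choose $a$, $r$ and $u\in[M]$ uniformly. If $u\ge N$, it outputs a fixed string. Otherwise it outputs $(0,u,r,\langle k,r\rangle)$ when $a=0$, and $(1,g_k(u),r,\langle u,r\rangle)$ when $a=1$. The choices with $u<N$ have total probability $1-\alpha_\lambda$ and give distinct, correctly labelled inputs. Hence $G_k$ is within distance $\alpha_\lambda$ of $D_{f_{k,s}}$.

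To generate the class, first recover $k$ by Gaussian elimination from $O(\ell+\log(1/\delta))$ samples. If $\alpha_\lambda\le\epsilon$, output $G_k$. Otherwise the second case in the definition of $f_{k,s}$ has probability more than $\epsilon/2$, so $O((\ell+\log(1/\delta))/\epsilon)$ samples determine $s$. Then output the exact generator that evaluates $f_{k,s}$ at a uniform input.

Suppose the class has a learner, and let it use $q=\poly(\lambda)$ samples for $\epsilon=1/(100\ell)$ and $\delta=1/4$. Since the defect is not noticeable, $q\alpha_\lambda\le1/10$ for infinitely many $\lambda$. Given $k$ and $y=g_k(u)$ at such a $\lambda$, run the learner on samples from $G_k$. With probability at least $0.65$ it outputs an $h$ of error at most $\epsilon$, and $h$ is independent of $u$. Inputs of the form $(1,g_k(u),r)$ make up at least a quarter of the domain, so $h$ has error at most $4\epsilon$ on them. For uniform $r$, the bit $h(1,y,r)+h(1,y,r+e_i)$ therefore equals $u_i$ except with probability $8\epsilon$. We recover all of $u$ with probability at least $0.65\,(1-8\epsilon\lambda)>1/2$, contradicting one-wayness. Every step relativizes.
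\end{proof}

\begin{remark}\label{rem:notrapdoor}
The trapdoor was needed for generation only when $\epsilon<\alpha_\lambda$. From an injective one-way function of negligible defect, the same construction with $f(0,y,r)=0$ gives an unlearnable class that has a generator of negligible error.
\end{remark}

\section{A Noticeable Defect Does Not Separate Generating from Learning}\label{sec:barrier}
Fix a profile and a constant $c\ge1$ with $\alpha_\lambda\ge\lambda^{-c}$ for all large $\lambda$. Implicit constants may depend on these.

\begin{theorem}\label{thm:barrier}
There is a classical oracle relative to which trapdoor functions and injective one-way functions with this profile exist and, in each of the three models, every generatable class is learnable.
\end{theorem}

We prove this at the end of the section, after constructing the oracle and the compiler.

\subsection{The Oracle}
At each \emph{level} $\lambda$, draw independent uniformly random injections
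\[
g_{\lambda,*}\colon[M]\to[M^2],\qquad g_{\lambda,k}\colon[N]\to[M]\quad(k\in[M^2]).
\]
We call the first the \emph{key table} and the others \emph{function tables}. The oracle $O$ answers forward queries $\Eval(1^\lambda,k,u)=g_{\lambda,k}(u)$, where $k=*$ is allowed. It also answers inverse queries
\[
\Inv(1^\lambda,s,y)=g_{\lambda,k}^{-1}(y),\qquad\text{where }k=g_{\lambda,*}(s),
\]
returning $\bot$ if $y$ has no preimage. Malformed queries receive a fixed answer. Finally, $O$ decides a fixed $\mathbf{PSPACE}$-complete language. Let $\mu$ be the law of $O$.

\begin{lemma}\label{lem:secure}
For almost every $O$, the maps $g_{\lambda,k}$ with uniform trapdoor $s$ and key $k=g_{\lambda,*}(s)$ form a trapdoor function, and $(g_{\lambda,0})_\lambda$ is an injective one-way function.
\end{lemma}
\begin{proof}
Fix a large $\lambda$ and an adversary making $q$ queries. Draw $O_0\sim\mu$, a uniform $k$ outside the image of $g_{\lambda,*}$, and a uniform $y$ outside the image of $g_{\lambda,k}$. Independently draw $s\in[M]$ and $u\in[N]$ uniformly. Obtain $O_1$ by resetting $g_{\lambda,*}(s)=k$ and $g_{\lambda,k}(u)=y$. Moving one value of a uniform injection to a uniform point outside its image gives a uniform injection. So $(O_1,k,y,u)$ is distributed as in the inversion experiment.

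The two oracles differ only on $\Eval(1^\lambda,*,s)$, $\Inv(1^\lambda,s,\cdot)$ and $\Eval(1^\lambda,k,u)$. Given $(O_0,k,y)$, any fixed query is among these with probability at most $1/N$. By the hybrid argument of \cite{BBBV97}, the adversary's two final states are at root-mean-square distance at most $2q/\sqrt N$. With $O_0$ it outputs $u$ with probability at most $1/N$. With $O_1$ it therefore succeeds with probability at most $(2q+1)^2/N$.

For $g_{\lambda,0}$, take $k=0$ and leave the key table unchanged. Except with probability $1/M$, the key $0$ has no trapdoor, and the same argument applies. Markov's inequality and the Borel--Cantelli lemma now show that, almost surely, each of the countably many adversaries has success probability at most $2^{-\lambda/2}$ for all large $\lambda$.
\end{proof}

A \emph{generator of size $S$} is a classical randomized oracle circuit $G$, described by at most $S$ bits, that outputs $(x,b)\in\{0,1\}^n\times\{0,1\}^m$ with $n\ge1$. In particular, $n\le S$, and $G$ makes at most $S$ queries, all at levels at most $S$. Define
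\[
\Delta(O)=\min_f\TV(G^O,D_f),
\]
where $f$ ranges over all functions, and fix a minimizer $f^O$.

\begin{theorem}\label{thm:compiler}
There are a constant $C$ and a classical randomized polynomial-time oracle algorithm $\Compile$ such that, for almost every $O$, the following holds for all sufficiently large $S$ and all generators $G$ of size $S$. The output $h$ of $\Compile^O(G,1^S)$ is a deterministic oracle circuit, and
\[
\Pr_{h,\ (x,b)\sim G^O}[h^O(x)\ne b]\le C\,n\,(n+\log S)^c\,\big(\Delta(O)+1/S\big).
\]
\end{theorem}

\subsection{The Predictor}
Fix $G$ and a sufficiently large $S$. We ignore levels above $S$, so all probability spaces are finite. Put $\lambda_0=\lceil24\log_2S\rceil$. A level is \emph{small} if $\lambda\le\lambda_0$, \emph{large} if $\lambda>n+\lambda_0$, and \emph{middle} otherwise. At middle levels the defect is at least
\[
\alpha:=(n+\lambda_0)^{-c}.
\]
At every level that is not small, $M\ge S^{24}$ and $M-N\ge2^{\lambda/2}\ge S^{12}$.

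We picture a table as an array indexed by its range. The entry at $y$ holds the preimage of $y$, or $\bot$ if there is none. A \emph{fact} $(t,u,y)$ says that table $t$ holds $u$ at $y$. It \emph{occupies} the \emph{position} $(t,y)$ and, if $u\ne\bot$, the \emph{argument} $(t,u)$. Positions and arguments are called \emph{cells}. A \emph{view} $T$ is a set of facts that hold together in some oracle. A cell is \emph{free} in $T$ if no fact of $T$ occupies it. Let $\mu_T$ be $\mu$ conditioned on $T$. Under $\mu_T$ the tables are independent, and each is a uniform arrangement of its remaining symbols on its free positions.

We make $G$ precede each query $\Inv(1^\lambda,s,y)$ by $\Eval(1^\lambda,*,s)$. Each query to a table then reveals one fact, and a run collects a view $V$ of at most $2S$ facts. For fixed coins, a given possible run occurs exactly when its facts hold.

The function table $g_{\lambda,k}$ is \emph{open} in $T$ if $T$ contains a fact $g_{\lambda,*}(s)=k$. Key tables are never open. A cell is \emph{accessible} if it is an argument, or a position of an open table. Someone who knows $T$ can learn the fact at an accessible cell with one query.

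Let $\nu_{x,T}$ be the law of $(O,b,V)$ obtained by drawing $O\sim\mu_T$, running $G$, and conditioning on its first output being $x$. A free cell is \emph{heavy} if $V$ occupies it with probability at least $S^{-2}$ under $\nu_{x,T}$. There are at most $2S^3$ heavy positions. If the conditioning event has probability zero, we declare no cell heavy and use a default label below.

\begin{definition}[Predictor]
A view $W$ is \emph{admissible} if it specifies all tables at small levels and contains at most $3S^{10}$ other facts. On input $x$, the predictor $\Pi_W$ starts with $T=W$. While there is an accessible heavy cell, and for at most $S^4$ steps, it queries the first such cell and adds the resulting fact to $T$. It then outputs the most likely value of $b$ under $\nu_{x,T}$, breaking ties lexicographically.
\end{definition}

All views considered below have at most $4S^{10}$ facts outside the small levels. The predictor runs in time $\poly(S)$ using the $\mathbf{PSPACE}$ oracle. Indeed, $W$ has polynomial size, and each probability it needs is a ratio of sums over the coins and answer sequences of $G$. Each term is a product of explicit probabilities for sampling without replacement, and the terms have a common denominator of polynomial bit length.

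\subsection{Prediction for a Fixed Generator}
Fix an admissible $W$, and let $\epsilon_W=\E_{O\sim\mu_W}\Delta(O)$. Let $P$ be the following experiment: draw $O\sim\mu_W$, run $G$ to get $(x,b,V)$, and run $\Pi_W(x)$. From now on, $T$ denotes the predictor's final view.

\begin{lemma}\label{lem:predict}
$P[\Pi_W(x)\ne b]=O\big((n/\alpha)(\epsilon_W+1/S)\big)$.
\end{lemma}

We prove this after two further lemmas. Let $Q$ be the law of $(x,O)$ when $O\sim\mu_W$ and $x$ is uniform and independent. For each $O$, the first output of $G^O$ is within $\Delta(O)$ of uniform. Thus, regarding $P$ as a law on $(x,O)$, Lemma \ref{lem:info} gives
\begin{equation}\label{eq:flat}
\TV(P,Q)\le\epsilon_W,\qquad \KL(P\|Q)\le2n\epsilon_W.
\end{equation}
The view $T$ is a function of $(x,O)$, and the predictor reaches a given possible view exactly when its facts hold. So, given $(x,T)$, the oracle has law $\mu_T$ under $Q$, and $(O,b,V)$ has law $\nu_{x,T}$ under $P$. The latter also holds at intermediate steps of the predictor. Similarly,
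\begin{equation}\label{eq:lazy}
\text{under $P$, given $(x,T,b,V)$, the oracle has law }\mu_{T\cup V}.
\end{equation}

Draw $(x,T)$ from $P$, and then draw $(O,b,V)$ and $(O',b',V')$ independently from $\nu_{x,T}$. The two draws \emph{overlap} if $V$ and $V'$ occupy a common cell that is free in $T$.

\begin{lemma}[Overlaps Are Rare]\label{lem:overlap}
$\Pr[\text{overlap}]=O\big((n/\alpha)(\epsilon_W+1/S)\big)$.
\end{lemma}
\begin{proof}
\emph{Cells that are accessible or not heavy.} Each step of the predictor queries a new cell, which $V$ occupies with conditional probability at least $S^{-2}$. As $V$ occupies at most $4S$ cells, the expected number of steps is at most $4S^3$. So, except with probability $4/S$, the predictor stops before its limit and no accessible heavy cell remains. The probability of an overlap at a cell that is not heavy is at most $4S\cdot S^{-2}$. It remains to treat the set $H=H(x,T)$ of heavy positions in tables that are not open. We have $|H|\le2S^3$, and $H$ avoids the small levels.

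\smallskip\emph{Keys and trapdoors.} Form a list of key-table positions as follows. Include each position of $H$ that lies in a key table. For each function table $g_{\lambda,k}$ that meets $H$, include position $k$ of $g_{\lambda,*}$. Let $\mathcal E$ be the event that all listed positions hold $\bot$.

No fact of $T$ gives a preimage for a listed position. Under $\mu_T$, each therefore has a preimage with probability at most $M/(M^2-4S^{10})\le2S^{-24}$. Since $\mathcal E$ is determined by $(x,O)$, \eqref{eq:flat} gives
\[
P[\neg\mathcal E]\le\epsilon_W+1/S.
\]
On $\mathcal E$, the view $V$ occupies no position of $H$ in a key table, and $G$ makes no inverse query to a function table that meets $H$.

\smallskip\emph{Large levels.} Let $\mathcal L$ be the event that a position of $H$ at a large level is first occupied in the run of $G$ by a forward query. Consider a second experiment: draw $(\tilde x,O)\sim Q$, run the predictor on $\tilde x$ to determine $T$ and $H$, and then run $G$. A forward query at a new argument returns a uniformly random unoccupied position. So the event corresponding to $\mathcal L$ has probability at most
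\[
\frac{2S\cdot2S^3}{2^nS^{24}-4S^{10}}\le\frac{2^{-n}}S .
\]
The event that $G$ outputs $x=\tilde x$ has probability exactly $2^{-n}$, and conditioning on it gives $P$. Hence $P[\mathcal L]\le1/S$.

\smallskip\emph{Middle levels.} Fix $(x,T)$ with $P[\mathcal E\mid x,T]>0$. Let $H_0$ consist of the positions of $H$ in function tables at middle levels. For $p\in H_0$, let $Y_p$ indicate that $p$ holds $\bot$, and set
\[
a_p=\E_{\mu_T}Y_p,\qquad\theta_p=P[V\text{ occupies }p\mid x,T,\mathcal E].
\]
Then $a_p\ge(M-N-4S^{10})/M\ge\alpha/2$ and $\sum_p\theta_p\le2S$. Let $\kappa(x,T)$ be the relative entropy of the law of $O$ under $P$ from its law under $Q$, both conditioned on $(x,T,\mathcal E)$.

The event $\mathcal E$ concerns only key tables. Conditioning $\mu_T$ or $\mu_{T\cup V}$ on it thus leaves the law of the function tables unchanged. On $\mathcal E$, if $V$ occupies $p$ then it does so by a forward query, and $Y_p=0$. If $V$ does not occupy $p$, we use \eqref{eq:lazy}. Adding $V$ to $T$ removes at most $2S$ free positions and does not increase the number of remaining $\bot$ symbols, so $Y_p=1$ has probability at most $a_p+S^{-20}$. For $F=-\sum_{p\in H_0}\theta_pY_p$, this gives
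\[
\E_P[F\mid x,T,\mathcal E]\ge-\sum_pa_p\theta_p(1-\theta_p)-1/S.
\]
On the other hand, Lemma \ref{lem:na} and the independence of the tables give
\[
\E_Q[e^F\mid x,T,\mathcal E]\le\prod_p\big(1-a_p(1-e^{-\theta_p})\big)\le\exp\Big(-\sum_pa_p(\theta_p-\theta_p^2/2)\Big).
\]
By the third item of Lemma \ref{lem:info},
\[
\kappa(x,T)\ge\frac12\sum_pa_p\theta_p^2-\frac1S\ge\frac\alpha4\sum_p\theta_p^2-\frac1S.
\]
Given $(x,T)$, the probability that both draws satisfy $\mathcal E$ and overlap in $H_0$ is at most $P[\mathcal E\mid x,T]^2\sum_p\theta_p^2$. The second item of Lemma \ref{lem:info}, applied to $Z=(x,T,1_{\mathcal E})$, and \eqref{eq:flat} give $\E_P[1_{\mathcal E}\,\kappa(x,T)]\le2n\epsilon_W$. On average, this probability is therefore at most $(4/\alpha)(2n\epsilon_W+1/S)$.

Finally, if both draws satisfy $\mathcal E$ and the first avoids $\mathcal L$, every overlap in $H$ lies in $H_0$. Adding the bounds proves the lemma.
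\end{proof}

\begin{lemma}[Disjoint Runs Agree]\label{lem:plant}
$\Pr[b\ne b'\text{ and no overlap}]\le6\epsilon_W+2/S$.
\end{lemma}
\begin{proof}
Fix $(x,T)$. We define a random map $K_V$ that plants $V$ in an oracle satisfying $T$. Process the facts of $V\setminus T$ in a fixed order. For the fact $(t,u,y)$, choose uniformly a position $y'$ of table $t$ that holds $u$ and is not occupied by $T$ or by a previously processed fact. Swap the entries at $y$ and $y'$.

This map sends $\mu_T$ to $\mu_{T\cup V}$. To see this for one fact, note that all arrangements have the same number of eligible positions, so the pair (arrangement, $y'$) is uniform. The swap maps these pairs bijectively to the pairs consisting of an arrangement with $u$ at $y$ and an arbitrary previously free position. The new arrangement is thus uniform subject to the fact. Induction gives the claim.

Suppose that $V$ and $V'$ do not overlap. Then $T\cup V\cup V'$ is a view, since its facts occupy distinct cells and every table outside the small levels has at least $S^{12}$ symbols $\bot$. We claim that
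\begin{equation}\label{eq:commute}
\TV(K_V\,\mu_{T\cup V'},\ \mu_{T\cup V\cup V'})\le1/S.
\end{equation}
The same procedure with $T\cup V'$ in place of $T$ produces $\mu_{T\cup V\cup V'}$ exactly. The two procedures can be coupled to agree unless $K_V$ chooses a position $y'$ occupied by $V'$. For $u\ne\bot$ this is impossible, as the argument $(t,u)$ would be an overlap. For $u=\bot$ it has probability at most $2S/(S^{12}-4S^{10})$. There are at most $2S$ steps, which proves \eqref{eq:commute}.

Let $e$ be the total variation distance between $\mu_T$ and the law of $O$ under $\nu_{x,T}$, and let $e'=\nu_{x,T}[f^O(x)\ne b]$. Draw $R\sim\mu_T$ independently of the two runs. By \eqref{eq:lazy}, the pair $(b,K_VR)$ has the law of $(b,O)$ under $\nu_{x,T}$. Likewise, $K_{V'}R$ has a law within $e$ of $\mu_T$, and it is independent of $(b,V)$. Replacing $R$ by $K_{V'}R$ therefore gives
\[
\Pr\big[f^{K_VK_{V'}R}(x)\ne b\big]\le e+e'.
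\]
When there is no overlap, draw $R^*\sim\mu_{T\cup V\cup V'}$. By \eqref{eq:commute},
\[
\Pr\big[\text{no overlap and }f^{R^*}(x)\ne b\big]\le e+e'+1/S.
\]
The definition of $R^*$ is symmetric in the two runs, so the same bound holds for $b'$. If $b\ne b'$, one of them differs from $f^{R^*}(x)$. The probability in the lemma is thus at most $2\,\E[e+e']+2/S$. Lemma \ref{lem:info} and \eqref{eq:flat} give $\E e\le2\epsilon_W$, and the definition of $f^O$ gives $\E e'\le\epsilon_W$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:predict}]
If the labels have probabilities $(\beta_i)$ under $\nu_{x,T}$, the predictor errs with conditional probability $1-\max_i\beta_i\le1-\sum_i\beta_i^2=\Pr[b\ne b'\mid x,T]$. Average over $(x,T)$ and apply Lemmas \ref{lem:overlap} and \ref{lem:plant}.
\end{proof}

\subsection{Generators That Depend on the Oracle}
The algorithm $\Compile^O(G,1^S)$ works as follows.
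\begin{enumerate}
\item Read all tables at small levels by forward queries, deducing the $\bot$ entries by elimination. Call the resulting view $W_0$.
\item Choose $J$ uniformly from $\{S^6,\dots,2S^6-1\}$.
\item In round $j=1,\dots,J$, run $G$ with fresh coins to get $(x,b)$, and run $\Pi_{W_{j-1}}(x)$. Add the facts seen in both runs to $W_{j-1}$ to obtain $W_j$.
\item Output a circuit for $\Pi_{W_J}$.
\end{enumerate}
This takes polynomial time. Every $W_j$ is admissible, because $2S^6(S^4+2S)\le3S^{10}$.

\begin{proof}[Proof of Theorem \ref{thm:compiler}]
Write $\mathrm{err}(O)$ for the probability in the theorem. For the analysis, run all $2S^6$ rounds and choose $J$ independently. Then $\mathrm{err}(O)$ is the probability of a wrong prediction in round $J+1$. Fix $G$, a large $S$, and $\epsilon\in\{1/S,2/S,\dots,1\}$. For a sufficiently large constant $C'$, let
\[
\mathcal B=\{O:\ \Delta(O)\le\epsilon\ \text{ and }\ \mathrm{err}(O)>C'n\epsilon/\alpha\}.
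\]
We claim that $\mu(\mathcal B)<4^{-S}$. Suppose otherwise. Call the process with $O\sim\mu$ \emph{ideal}, and the process with $O\sim\mu(\cdot\mid\mathcal B)$ \emph{conditioned}. The probability of any event in the conditioned process is at most $4^S$ times its ideal probability. In the ideal process, given the history of coins and answers through round $j$, the oracle has law $\mu_{W_j}$. So round $j+1$ is then the experiment of Lemma \ref{lem:predict} with $W=W_j$.

\smallskip\emph{A random round is nearly ideal.} The conditioned history has relative entropy at most $S\ln4$ from the ideal one. By the chain rule, the expected conditional relative entropy of round $J+1$ given the earlier history is at most $S^{-5}\ln4$. By Pinsker's and Jensen's inequalities, the expected total variation distance between the two conditional laws of that round is at most $1/S$. Both expectations are in the conditioned process.

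\smallskip\emph{The generator remains accurate on a resampled oracle.} We show that $\epsilon_{W_J}\le\epsilon+2/S$ with probability at least $1-2/S$ in the conditioned process. Let $w_p(O)$ be the probability that a run of $G^O$ occupies position $p$, so that $\sum_pw_p(O)\le2S$. Call $(O,W)$ \emph{light} if $w_p(O)<S^{-5}$ for all positions $p$ free in $W$. For any fixed $O$, at most $2S^6$ positions have $w_p(O)\ge S^{-5}$, and the first $S^6$ runs miss each of them with probability at most $e^{-S}$. Hence $(O,W_J)$ is light except with probability $1/S$.

For a view $W$, let $A_W$ be the set of oracles $O'$ satisfying $W$ with $\Delta(O')>\epsilon+1/S$. Call $W$ \emph{bad} if $\mu_W(A_W)>1/S$. If $W$ is not bad, then $\epsilon_W\le\epsilon+2/S$. Suppose that $W$ is bad, that $O$ satisfies $W$, that $(O,W)$ is light, and that $\Delta(O)\le\epsilon$. A run of $G^O$ is unchanged under any oracle in which its facts hold. Thus every $O'\in A_W$ satisfies
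\[
1/S<\Delta(O')-\Delta(O)\le\TV(G^O,G^{O'})\le\sum_{p:\ O,O'\text{ differ at }p}w_p(O).
\]
Only free positions appear in this sum, and their weights satisfy $\sum_pw_p(O)^2\le2S^{-4}$.

Give the remaining $\bot$ symbols distinct labels, so that $\mu_W$ is induced by independent uniform permutations of the free positions of each table. Labelling can only enlarge the set of positions where two oracles differ. So every labelling of $O$ is at distance at least $S/\sqrt2$ from the set of labellings of oracles in $A_W$, in the sense of Theorem \ref{thm:talagrand}. That theorem shows that such oracles $O$ have $\mu_W$-probability at most $Se^{-S^2/32}$.

Consequently, the event that $W_J$ is bad, $(O,W_J)$ is light and $\Delta(O)\le\epsilon$ has ideal probability at most $Se^{-S^2/32}$. In the conditioned process its probability is at most $4^SSe^{-S^2/32}\le1/S$. There $\Delta(O)\le\epsilon$ always holds, so $W_J$ is bad with probability at most $2/S$, as required.

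\smallskip\emph{Conclusion.} These two steps and Lemma \ref{lem:predict} give
\[
\E[\mathrm{err}(O)\mid O\in\mathcal B]\le3/S+O\big((n/\alpha)(\epsilon+3/S)\big)=O(n\epsilon/\alpha),
\]
with a constant that does not depend on $C'$. For large $C'$ this contradicts the definition of $\mathcal B$, proving the claim.

For each $S$ there are at most $2^{S+1}$ generators and $S$ choices of $\epsilon$. Since $\sum_SS\,2^{S+1}4^{-S}$ is finite, almost every $O$ avoids all the sets $\mathcal B$ for all large $S$. Take $\epsilon$ to be the least positive multiple of $1/S$ that is at least $\Delta(O)$. The theorem follows because $1/\alpha=O((n+\log S)^c)$.
\end{proof}

\subsection{Proof of the Barrier}
\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Fix an oracle satisfying both Lemma \ref{lem:secure} and Theorem \ref{thm:compiler}. Let a class be generatable in one of the three models, and let $\eta$ be the desired prediction error. Run the generating algorithm with accuracy $\epsilon$ and failure probability $1/10$. Choose $S=\poly(n/\epsilon)$ to be at least $1/\epsilon$, at least the length of its output $G$, and large enough for Theorem \ref{thm:compiler}. Compile $G$.

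If $G^O$ is within $\epsilon$ of $D_f$, then $\Delta(O)\le\epsilon$, and the expected error of the resulting $h$ on $D_f$ is at most
\[
\epsilon+2Cn(n+\log S)^c\epsilon=O(n^{c+1}\sqrt\epsilon).
\]
A suitable $\epsilon=\Theta(\eta^2/n^{2c+2})$ makes this at most $\eta/20$. By Markov's inequality, one attempt yields error at most $\eta/2$ with probability at least $4/5$. Make $O(\log(2/\delta))$ independent attempts, estimate each error to within $\eta/4$ on fresh examples, and output the best hypothesis. Quantum examples are measured for this last step. The total time is $\poly(n,1/\eta,\log(1/\delta))$, and we have added only classical computation.
\end{proof}

\begin{corollary}\label{cor:amplify}
Relative to the same oracle, there is a classical polynomial-time algorithm with the following property. Given $N'\ge(1-n^{-c-2})2^n$, a classical oracle circuit of size $\poly(n)$ computing an injection $F\colon[N']\to\{0,1\}^n$, and $F(u)$ for uniform $u\in[N']$, it finds $u$ with probability $1-O(1/n)$.
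\end{corollary}
\begin{proof}
Let $G$ draw $u\in[2^n]$ uniformly and output $(F(u),u)$ if $u<N'$, and a fixed pair otherwise. Then $\Delta(O)\le n^{-c-2}$. Theorem \ref{thm:compiler} with a polynomial $S\ge n^{c+2}$ gives prediction error $O(1/n)$. Conditioning on $u<N'$ at most doubles it.
\end{proof}

\begin{remark}\label{rem:tight}
Suppose that $\alpha_\lambda=\Theta(\lambda^{-c})$, and build the same generator from $F=g_{n,0}$. It has $\Delta(O)=O(n^{-c})$, yet by Lemma \ref{lem:secure} every efficient compiler has prediction error $1-o(1)$ on it. For polynomial $S\ge n^c$, the factor $O(n^{c+1})$ in Theorem \ref{thm:compiler} therefore cannot be replaced by $o(n^c)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For classical generators, trapdoor functions with a given profile refute Conjecture \ref{conj} relative to every oracle exactly when their defect is not noticeable. We close with three questions.

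\paragraph{Without a trapdoor.}
For injective one-way functions, Theorem \ref{thm:barrier} excludes noticeable defects, while Remark \ref{rem:notrapdoor} gives a generator of negligible error from any negligible defect. Does a defect such as $2^{-\sqrt\lambda}$ suffice when generation must take time $\poly(n,1/\epsilon)$ for \emph{all} $\epsilon$, including $\epsilon$ far below the defect?

\paragraph{The remaining factor of $n$.}
The gap in Remark \ref{rem:tight} comes from converting total variation distance to relative entropy. Can it be removed?

\paragraph{Other primitives.}
Can the barrier be extended to lossy trapdoor functions, or to average-case hardness of statistical zero knowledge?

\end{document}
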